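\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\hat{\mathcal{R}}_m}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
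\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sample Complexity of Polynomial Neural Networks\\ Beyond the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial neural networks (PNNs) with activation $x^k$ have sample complexity independent of width and depth when their weights are bounded in a group norm or in the spectral norm. In this paper we show that much weaker constraints suffice, and we find where they stop sufficing. For inputs bounded in $\ell_p$, $1<p<\infty$, and weights bounded in the $\ell_p\to\ell_s$ operator norm, $s\ge p$, a size-independent bound exists if and only if $s<kp$. The Rademacher complexity on $m$ samples, relative to the output range, is then at most $m^{-\alpha+o(1)}$, uniformly in depth, width and input dimension, where $\alpha=\min\{1,k-s/p\}/\max\{2,p/(p-1)\}$. The exponent is optimal whenever $s\ge2$. For Euclidean inputs it remains $1/2$ up to $s=2k-2$, whereas the spectral norm is $s=2$. For quadratic networks on Euclidean inputs we obtain the rate $m^{s/4-1}$, $2\le s\le4$, up to constants that do not depend on the depth.
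\end{abstract}

\section{Introduction}
Neural networks often generalize although they have far more parameters than training examples. A common explanation is that the norms of the weights matter more than their number. This leads to a concrete question: how weak can a norm constraint be, if it is to bound the sample complexity independently of the width and the depth?

For ReLU networks, Frobenius norm constraints remove the dependence on the width~\cite{nts}, and the dependence on the depth $d$ can be reduced to $\sqrt d$ or traded for a slower rate~\cite{grs}. Pan and Zhang~\cite{pz} carried this analysis over to polynomial neural networks (PNNs), whose activation is $\sigma(x)=x^k$ with $k\ge2$. They assume inputs bounded in $\ell_p$ and weights bounded in a matching group norm, and their depth-independent bound decays like $m^{-1/4}$ in the sample size $m$. For $p=2$, Vardi, Shamir and Srebro~\cite{vss} obtained the rate $m^{-1/2}$ under the weaker spectral norm. To our knowledge this is the strongest result of its kind for PNNs.

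In this paper we go past the spectral norm. A power activation suppresses small coordinates, so it is natural to measure the input of an activation in $\ell_s$ for some $s>p$. We therefore constrain only the $\ell_p\to\ell_s$ operator norms of the weights, which can be smaller than the earlier norms by a power of the width. Let $1/p+1/q=1$ and $\kappa=\max\{2,q\}$. Relative to the output range, the Rademacher complexity behaves as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Constraint & Rate & Statement\\
\midrule
$p\le s\le(k-1)p$ & $m^{-1/\kappa+o(1)}$ & Theorem~\ref{thm:main}\\
$(k-1)p<s<kp$ & $m^{-(k-s/p)/\kappa+o(1)}$ & Theorem~\ref{thm:main}\\
$s\ge kp$ & no decay in $m$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds are uniform in depth, width and input dimension. Theorem~\ref{thm:lower} matches their exponents in all cases except $k=2$, $p<s<2$. For Euclidean inputs we also prove a bound with constant one and no logarithms (Theorem~\ref{thm:euclid}). It contains the theorem of~\cite{vss}, and it is tight for all $s\le k$ and, when $k=2$, for all $s\le4$.

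\section{Preliminaries}
Vectors are written in bold, matrices in capitals, and $y_+=\max\{y,0\}$. We fix an integer $k\ge2$ and real numbers $1<p\le s<\infty$, and put
\[
q=\frac p{p-1},\qquad \kappa=\max\{2,q\},\qquad \beta=k-\frac sp,\qquad \alpha=\frac{\min\{1,\beta\}}{\kappa}.
\]
The letters $C,c$ denote positive constants that depend only on $k,p,s$ and may change from line to line.

For a matrix $W$ with rows $\bw_a$, let $\|W\|_{q,p}=(\sum_a\|\bw_a\|_q^p)^{1/p}$ and $\|W\|_{p\to s}=\sup_{\|\bx\|_p\le1}\|W\bx\|_s$. Then
\begin{equation}\label{eq:norms}
\|W\|_{p\to s}\le\|W\|_{p\to p}\le\|W\|_{q,p}.
\end{equation}
For $p=2$ the last two are the spectral and Frobenius norms. If $\|W\|_{p\to s}\le1$, the rows of $W$ lie in the unit ball of $\ell_q$ and its columns in the unit ball of $\ell_s$.

A PNN of depth $d$ computes
\[
\bh_0=\bx,\qquad \bz_j=W_j\bh_{j-1},\qquad \bh_j=\sigma(\bz_j),
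\]
where $\sigma(y)=y^k$ acts coordinatewise. The matrix $W_d$ has one row, and the output is $\bz_d$. Let $\cH_d$ be the class of such networks, of arbitrary widths, with $\|W_j\|_{p\to s}\le M(j)$ for all $j$, on inputs with $\|\bx\|_p\le B$. The largest possible output is
\[
P=B^{k^{d-1}}\prod_{j=1}^dM(j)^{k^{d-j}}.
\]
We call the case $B=M(1)=\dots=M(d)=1$ \emph{normalized}, and denote that class by $\cN_d$. By homogeneity, the members of $\cH_d$ are the functions $Pf(\bx/B)$ with $f\in\cN_d$, so all proofs treat the normalized case. For $s\le kp$ and every vector $\bz$,
\begin{equation}\label{eq:basic}
\|\sigma(\bz)\|_p\le\|\bz\|_\infty^{\beta}\|\bz\|_s^{k-\beta}\le\|\bz\|_s^k.
\end{equation}
Hence a normalized network satisfies
\begin{equation}\label{eq:decay}
\|\bz_{j+1}\|_s\le\|\bh_j\|_p\le\min\{\|\bz_j\|_\infty^\beta,\|\bz_j\|_s^k\}\le1.
\end{equation}

The empirical Rademacher complexity of a class $\cF$ on $\bx_1,\dots,\bx_m$ is
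\[
\Rad(\cF)=\E\sup_{f\in\cF}\frac1m\sum_{i=1}^m\eps_if(\bx_i),
\]
where the $\eps_i$ are independent uniform signs. We identify a function with its list of values on the sample. A set $I\subset[m]$ is \emph{$t$-shattered} if there are thresholds $\theta_i$ such that, for every choice of signs, some $f\in\cF$ has $\eps_i(f(\bx_i)-\theta_i)\ge t$ for all $i\in I$. In that case $\E\sup_f\sum_{i\in I}\eps_if(\bx_i)\ge t|I|$. We use three standard facts.
\begin{itemize}
\item \emph{Contraction}~\cite[Theorem 4.12]{lt}. If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then $\E\sup_f|\sum_i\eps_i\phi(f(\bx_i))|\le2L\,\E\sup_f|\sum_i\eps_if(\bx_i)|$. Without absolute values the factor is $L$, and $\phi$ may depend on $i$ and need not vanish at $0$.
\item \emph{Type of $\ell_p$.} If $\|\bv_i\|_p\le1$ for all $i$, Khintchine's inequality gives
\begin{equation}\label{eq:type}
\E\Big\|\sum_{i\in I}\eps_i\bv_i\Big\|_p\le K_p|I|^{1-1/\kappa},\qquad K_p=\max\{1,\sqrt{p-1}\}.
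\end{equation}
\item \emph{Covering} (\cite{abch}; see~\cite[Theorem 12.8]{ab}). Let $\cF\subset[-1,1]^m$, $m\ge2$ and $1/(2m)\le t\le1$. If every $(t/4)$-shattered set has at most $n$ elements, then $\cF$ has a $t$-cover in $\ell_\infty$ of size at most $\exp(C(n+1)\log^2m)$.
\end{itemize}

\section{Related Works}
Neyshabur, Tomioka and Srebro~\cite{nts} bound the Rademacher complexity by peeling off one layer at a time, which costs a factor $2^d$. Golowich, Rakhlin and Shamir~\cite{grs} reduce the cost to $\sqrt d$. They also obtain a depth-independent bound by finding a layer that is close to rank one. Sellke~\cite{sellke} refines the factor $\sqrt d$. More recently, Nakhleh and Nowak~\cite{nn} treat row-wise $\ell_1$ constraints for many activations, and Shamir~\cite{shamir} treats Lipschitz activations under joint Frobenius and spectral constraints. None of these constraints follows from a bound on $\|W\|_{2\to s}$.

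For PNNs, the main result of Pan and Zhang~\cite[Corollary 4.10]{pz} concerns the class $\cH$ of networks with
\begin{equation}\label{eq:pzclass}
\|W_j\|_{q,p}\le M(j),\qquad M(1)\le\frac1{2B},\qquad M(j)\le2^{k-1}\quad(j\ge2),
\end{equation}
and with $\prod_j\|W_j\|_{q,\infty}\ge\Gamma$, where $\|W\|_{q,\infty}=\max_a\|\bw_a\|_q$. For $\frac1\gamma$-Lipschitz losses $\ell$ it reads
\begin{equation}\label{eq:pz}
\Rad(\ell\circ\cH)\le\mathcal O\Bigg(\frac{B\prod_jM(j)}{\gamma}\min\Bigg\{\frac{\bar\log^{3/4}(m)\sqrt{\bar\log(\prod_jM(j)/\Gamma)}}{m^{1/4}},\sqrt{\frac dm}\Bigg\}\Bigg),
\end{equation}
with $\bar\log=\max\{1,\log\}$. We compare with~\eqref{eq:pz} for $p\ge2$. For $p<2$, linear functions already force the rate $m^{-1/q}$, a term that appears in~\cite[Theorem 4.3]{pz}.

A second approach writes a PNN as a linear function of a tensor power of its input. Zhu et al.~\cite{zhu} use this for architectures built from Hadamard products. For our architecture it gives the following result, stated in our notation.

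\begin{theorem}[{\cite[Theorem 5]{vss}}]\label{thm:vss}
If $p=s=2$, then $\Rad(\cH_d)\le P/\sqrt m$.
\end{theorem}

The same paper shows that spectral constraints give no width-independent bound for ReLU networks. Theorem~\ref{thm:vss} does not extend to all $s<2k$, since by Theorem~\ref{thm:lower} the rate is slower than $m^{-1/2}$ for $s>2k-2$.

Our proofs borrow several ideas. The tensor lifting is that of~\cite{vss}. That a deep network with large output must have a nearly rank-one layer is an idea of~\cite{grs}, used with a dominant row in~\cite{pz}. Our matrices can be far from rank one, and it is the activations that concentrate. Passing from Rademacher complexity to localized estimates through shattering and $\ell_\infty$ covers follows Srebro, Sridharan and Tewari~\cite{sst}. The brackets defined below are modelled on the $K$-functional of interpolation theory~\cite{bl}.

\section{Sharp Sample Complexity for Polynomial Neural Networks}
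We first prove a depth-dependent bound and then remove the depth. After that we give the bounds without logarithms and the lower bounds.

In Sections~\ref{sec:dep} and~\ref{sec:indep} we fix a sample of size $m\ge16$ in the unit ball of $\ell_p$, and let $s<kp$. Raising $s$ to $(k-1)p$ enlarges the class without changing $\alpha$. In the lemmas and proofs of these two sections we may therefore assume that
\[
0<\beta\le1,\qquad\text{so that}\qquad\alpha=\beta/\kappa .
\]

\subsection{Depth-Dependent Sample Complexity under Operator Norms}\label{sec:dep}
For a scalar class $\cF$, put
\[
\rr(\cF)=\max_{\emptyset\ne I\subset[m]}|I|^{1/\kappa-1}\,\E\sup_{f\in\cF}\Big|\sum_{i\in I}\eps_if(\bx_i)\Big|.
\]
Let $\cV$ be a class of vector-valued functions, whose dimensions may vary. We measure it in one way before an activation and in another way after it:
\[
\rr_\pre(\cV)=\rr(\{\text{coordinates of }\bv:\bv\in\cV\}),\qquad
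\rr_\post(\cV)=\rr(\{\ip\bu\bv:\bv\in\cV,\ \|\bu\|_q\le1\}).
\]
When $\beta<1$, these quantities can grow polynomially in $m$ for our networks, so we also allow an approximation error. Let $[\cV]_\pre$ be the infimum of all $A>0$ with the following property. For each $\tau\in[1/m,1]$, every $\bv\in\cV$ has an approximant $\bv^\tau$ of the same dimension such that
\begin{equation}\label{eq:bracket}
\max_i\|\bv(\bx_i)-\bv^\tau(\bx_i)\|_s\le A\tau^\beta,\qquad \rr_\pre(\{\bv^\tau:\bv\in\cV\})\le A\tau^{\beta-1}.
\end{equation}
Define $[\cV]_\post$ in the same way, with $\|\cdot\|_p$ and $\rr_\post$. For a scalar class the two brackets agree, and we write $[\cF]$.

\begin{lemma}\label{lem:rules}
The brackets have the following properties.
\begin{enumerate}
\item[(a)] They are monotone, homogeneous, and subadditive under sums of classes. Each is at most the corresponding $\rr$. A class of constants in $[-a,a]$ has $\rr\le a$.
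\item[(b)] If $\cF$ takes values in a closed interval $J$ on which $\phi$ is $L$-Lipschitz, then $[\phi\circ\cF]\le2L[\cF]+\sup_J|\phi|$. If $0\in J$ and $\phi(0)=0$, the last term can be dropped, and the inequality also holds for $[\cdot]_\pre$ with $\phi$ applied coordinatewise.
\item[(c)] If $|f|\le a$ on $\cF$ and $|g|\le b$ on $\cG$, then $[\{fg\}]\le4(b[\cF]+a[\cG])$.
\item[(d)] $[\{W\bv:\bv\in\cV,\ \|W\|_{p\to s}\le a\}]_\pre\le a[\cV]_\post$.
\item[(e)] If $\|\bv(\bx_i)\|_s\le\rho\le1$ for all $\bv\in\cV$ and all $i$, then $[\cV]_\pre\le\rho^{1-\beta}\max\{1,\rr_\pre(\cV)\}$.
\item[(f)] $\Rad(\cF)\le2[\cF]\,m^{-\alpha}$.
\end{enumerate}
Subadditivity, (b) and (c) also hold with $\rr$ in place of the brackets.
\end{lemma}
\begin{proof}
Part (a) follows from the definitions, from $\tau^{\beta-1}\ge1$, and from $\E|\sum_{i\in I}\eps_i|\le|I|^{1/2}$. For (b), extend $\phi$ continuously by constants outside $J$, use the approximants $\phi\circ f^\tau$, and apply contraction to $\phi-\phi(0)$. For (c), write
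\[
fg=\frac{ab}4\Big(\big(\tfrac fa+\tfrac gb\big)^2-\big(\tfrac fa-\tfrac gb\big)^2\Big)
\]
and apply (b) to the square on $[-2,2]$. The same arguments apply to $\rr$. For (d), use $W\bv^\tau$ and recall that the rows of $W$ have $\ell_q$ norm at most $a$. For (e), take $\bv^\tau=\bv$ if $\tau\le\rho$ and $\bv^\tau=0$ otherwise. For (f), take $\tau=m^{-1/\kappa}$ in~\eqref{eq:bracket}.
\end{proof}

The next lemma replaces the width of a layer by the number of neurons that are active on a single input.

\begin{lemma}\label{lem:sparse}
Suppose that $\bv(\bx_i)$ has at most $N$ nonzero coordinates for all $\bv\in\cV$ and all $i$. Let $\cF$ be the class of coordinates of members of $\cV$. Then
\[
\rr_\post(\cV)\le CN^{1/p}\log^2(m)\,\rr(\cF).
\]
If $N=1$, then also $[\cV]_\post\le C\log^2(m)\,[\cF]$.
\end{lemma}
\begin{proof}
Let $\mathrm{st}_t(y)=\operatorname{sgn}(y)(|y|-t)_+$. If $|y-y_0|\le t$, then $|\mathrm{st}_t(y)-y_0|\le2t$, and $\mathrm{st}_t(y)=0$ when $y_0=0$.

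Scale so that $\rr(\cF)=1$. Taking $|I|=1$ shows that $\cF\subset[-1,1]^m$. A $t$-shattered set satisfies $t|I|\le|I|^{1-1/\kappa}$, so $|I|\le t^{-\kappa}$. Thus, for $t_l=2^{-l}$ and $1\le l\le\lceil\log_2m\rceil$, the class $\cF$ has a $t_l$-cover in $\ell_\infty$ of size $\exp(Ct_l^{-\kappa}\log^2m)$. Let $f^{(l)}$ be the result of applying $\mathrm{st}_{t_l}$ to a cover element nearest to $f$, and let $f^{(0)}=0$. Then $\|f-f^{(l)}\|_\infty\le2t_l$, and $f^{(l)}$ vanishes wherever $f$ does. The increments $f^{(l)}-f^{(l-1)}$ are bounded by $6t_l$ and form a set $\cG_l$ of size at most $\exp(Ct_l^{-\kappa}\log^2m)$.

Fix $I\subset[m]$. Let $Z\ge0$ be the least number such that
\[
\Big|\sum_{i\in I}\eps_ig(\bx_i)\Big|\le Z\,t_l^{-\kappa/2}\Big(\sum_{i\in I}g(\bx_i)^2\Big)^{1/2}\qquad\text{for all }l\text{ and all }g\in\cG_l.
\]
Hoeffding's inequality gives $\Pr(Z>y)\le2\sum_l\exp(t_l^{-\kappa}(C\log^2m-y^2/2))$, so $\E Z\le C\log m$.

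Suppose that $f\in\cF$ is nonzero at exactly $n\ge1$ indices of $I$. Let $l_*\ge0$ be the least index with $t_{l_*}\le n^{-1/\kappa}$. Since $\kappa\ge2$, we have $t_l^{1-\kappa/2}\le Cn^{1/2-1/\kappa}$ for $l\le l_*$. Therefore
\[
\Big|\sum_{i\in I}\eps_if(\bx_i)\Big|\le2t_{l_*}n+6Z\sqrt n\sum_{l=1}^{l_*}t_l^{1-\kappa/2}\le C(1+Z\log m)\,n^{1-1/\kappa}.
\]
The last bound is trivially true for $n=0$. Now take $\bv\in\cV$, and let $n_a$ be this count for its $a$-th coordinate. We have $n_a\le|I|$, $\sum_an_a\le N|I|$ and $p(1-1/\kappa)\ge1$. Hence
\[
\Big\|\sum_{i\in I}\eps_i\bv(\bx_i)\Big\|_p\le C(1+Z\log m)\Big(\sum_an_a^{p(1-1/\kappa)}\Big)^{1/p}\le C(1+Z\log m)N^{1/p}|I|^{1-1/\kappa}.
\]
Taking the supremum over $\bv$ and then the expectation proves the first claim.

For the second, let $A>[\cF]$. Replace each coordinate $f$ of $\bv$ by $\mathrm{st}_{A\tau^\beta}(f^\tau)$. The new coordinate vanishes wherever $f$ does. So the new vector has at most one nonzero coordinate at each sample point, and its $\ell_p$ error is at most $2A\tau^\beta$. Contraction and the first claim bound $\rr_\post$ of the new class by $C\log^2(m)A\tau^{\beta-1}$.
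\end{proof}

\begin{lemma}\label{lem:layer}
There is a constant $C_0\ge1$ such that the following holds with $\Lambda=C_0\log^3m$. If $\|\bz(\bx_i)\|_s\le\rho$ for all $\bz\in\cV$ and all $i$, then
\[
[\sigma\circ\cV]_\post\le\Lambda\rho^{k-1}\big(\rho+[\cV]_\pre\big).
\]
\end{lemma}
\begin{proof}
By homogeneity we may take $\rho=1$. Fix $A>[\cV]_\pre$ and approximants as in~\eqref{eq:bracket}. When $A\tau^\beta>1$ we may use $\bz^\tau=0$. Hence we may assume that $\|\bz^\tau(\bx_i)\|_s\le2$ in all cases.

Let $\eta(y)=\min\{1,(2|y|-1)_+\}$, and split $\sigma$ into the pieces
\[
\psi_1(y)=y^k\eta(y),\qquad \psi_t(y)=y^k\big(\eta(y/t)-\eta(y/(2t))\big)\quad(t=\tfrac12,\tfrac14,\dots).
\]
Each $\psi_t$ vanishes on $[-t/2,t/2]$ and is $Ct^{k-1}$-Lipschitz on $[-2,2]$. Applied to a vector of $\ell_s$ norm at most $2$, it leaves at most $N_t=(4/t)^s$ nonzero coordinates. Given $\tau\in[1/m,1]$, we approximate $\sigma(\bz)$ by
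\[
\sum_{\tau\le t\le1}\psi_t(\bz^{\tau/t}).
\]
The sum runs over at most $C\log m$ dyadic values of $t$, and $\tau/t\in[1/m,1]$ for each of them.

The function $\sigma-\sum_{t\ge\tau}\psi_t$ is bounded by $|\sigma|$ and vanishes outside $[-2\tau,2\tau]$. By~\eqref{eq:basic}, its value at $\bz$ has $\ell_p$ norm at most $(2\tau)^\beta$. For each $t$, H\"older's inequality gives, at every sample point,
\[
\|\psi_t(\bz)-\psi_t(\bz^{\tau/t})\|_p\le(2N_t)^{1/p-1/s}\cdot Ct^{k-1}\cdot A(\tau/t)^\beta\le CA\tau^\beta.
\]
Lemma~\ref{lem:sparse} and contraction give
\[
\rr_\post(\{\psi_t(\bz^{\tau/t}):\bz\in\cV\})\le CN_t^{1/p}\log^2(m)\cdot t^{k-1}\cdot A(\tau/t)^{\beta-1}\le C\log^2(m)A\tau^{\beta-1}.
\]
In both lines the powers of $t$ cancel, because $\beta=k-s/p$. Summing over $t$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:dep}
Let $\cV$ be a class of functions with values in the unit ball of $\ell_p$, and let $r\ge0$ be an integer. Then
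\[
\Rad(\cN_{r+1}\circ\cV)\le2(2\Lambda)^r(1+[\cV]_\post)\,m^{-\alpha}.
\]
In particular, $\Rad(\cH_d)\le P\,m^{-\alpha}(\log m)^{Cd}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rules}(d) and Lemma~\ref{lem:layer} with $\rho=1$, each of the $r$ hidden layers multiplies $1+[\cdot]_\post$ by at most $2\Lambda$. Apply Lemma~\ref{lem:rules}(d) to the output layer, and then Lemma~\ref{lem:rules}(f). For the last claim, let $\cV$ consist of the identity map, for which $[\cV]_\post\le K_p$ by~\eqref{eq:type}.
\end{proof}

\begin{remark}
The exponent $\alpha$ does not deteriorate with the depth, because Lemma~\ref{lem:layer} returns the same trade-off~\eqref{eq:bracket} that it receives. The lemma also gains a factor $\rho^{k-1}$ on small inputs. We will use this gain to offset the loss $\Lambda$ in all but the last $O(\log\log m)$ layers.
\end{remark}

\subsection{Depth-Independent Sample Complexity under Operator Norms}\label{sec:indep}
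We first show that a neuron can come close to its largest value only through a single chain of earlier neurons. Put $T=k/\beta$ and $\nu=\beta/s$, so that $k/s=1/p+\nu$. For a network of depth $L$, we separate the first neuron of each layer from the others:
\[
\bz_j=(\lambda_j,\bz_j'),\qquad \bh_j=(\lambda_j^k,\bh_j'),\qquad
W_{j+1}=\begin{pmatrix}\mu_j&\bb_j^\top\\ \bc_j&V_j\end{pmatrix}\quad(1\le j<L).
\]
Some blocks may be empty. We write $\bw$ for the first row of $W_1$. Thus $\lambda_1=\ip\bw\bx$, and $\lambda_L$ is the output.

\begin{lemma}\label{lem:chain}
Let $L\ge1$, let $\delta>0$ be smaller than a suitable constant, and put $\delta_j=\delta k^{j-L}$. Suppose that $f\in\cN_L$ and $f(\bx_0)\ge e^{-\delta}$ for some $\bx_0$ in the unit ball. Then $f$ is computed by a normalized network with the following properties, where
\[
\cK=\{\bx:\|\bx\|_p\le1,\ \ip\bw\bx\ge e^{-2T\delta_1}\}.
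\]
\begin{enumerate}
\item[(i)] $\frac12\le\mu_j\le1$, $\|\bb_j\|_q\le C\delta_j^{1/q}$, $\|\bc_j\|_s\le C\delta_j^{1/s}$, and $\sum_{j<L}\delta_{j+1}^{-1}\log(1/\mu_j)\le T+1$.
\item[(ii)] $\bx_0\in\cK$. If $\|\bx\|_p\le1$ and $|f(\bx)|\ge e^{-\delta}$, then $|\ip\bw\bx|\ge e^{-T\delta_1}$.
\item[(iii)] On $\cK$ we have $\lambda_j=e^{-\delta_jg_j}$ with $0\le g_j\le3T+2$, and
\begin{gather}
\|\bz_j'\|_s\le C\delta_j^{1/s},\qquad\|\bh_j'\|_p\le C\delta_j^{1/p+\nu},\label{eq:side}\\
g_{j+1}=g_j+\frac{\log(1/\mu_j)}{\delta_{j+1}}-\frac{\log(1+\xi_j)}{\delta_{j+1}},\qquad \xi_j=\frac{\ip{\bb_j}{\bh_j'}}{\mu_j\lambda_j^k},\qquad|\xi_j|\le C\delta_j^{1+\nu}.\label{eq:rec}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $|f(\bx)|\ge e^{-\delta}$. Reading~\eqref{eq:decay} backwards gives $\|\bz_j(\bx)\|_s\ge e^{-\delta_j}$, and then
\begin{equation}\label{eq:peak}
\|\bz_j(\bx)\|_\infty\ge e^{-T\delta_j}\qquad(1\le j\le L).
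\end{equation}
We may permute the neurons of a hidden layer. We may also negate the incoming row of a hidden neuron and multiply its outgoing column by $(-1)^k$. Neither operation changes $f$ or the norms. So we can arrange that $\lambda_j(\bx_0)\ge e^{-T\delta_j}$ for all $j$. In particular $\bx_0\in\cK$.

At any input with $\lambda_j\ge e^{-(3T+2)\delta_j}$ we have $\|\bz_j'\|_s^s\le1-\lambda_j^s\le C\delta_j$. By~\eqref{eq:basic}, both bounds in~\eqref{eq:side} hold at such an input. Next, consider the identity
\begin{equation}\label{eq:lambda}
\lambda_{j+1}=\mu_j\lambda_j^k+\ip{\bb_j}{\bh_j'}.
\end{equation}
Evaluated at $\bx_0$, it shows that $\mu_j>0$. The row and column constraints give $\mu_j\le1$, $\|\bb_j\|_q^q\le q(1-\mu_j)$ and $\|\bc_j\|_s^s\le s(1-\mu_j)$. Using~\eqref{eq:lambda} at $\bx_0$ again, and then Young's inequality, we get
\[
1-\mu_j\le C\delta_j+C(1-\mu_j)^{1/q}\delta_j^{1/p}\le C\delta_j+\tfrac12(1-\mu_j).
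\]
So $1-\mu_j\le C\delta_j$, which proves the first three claims of (i).

It follows that~\eqref{eq:rec} holds at any input with $\lambda_j\ge e^{-(3T+2)\delta_j}$. Indeed, the bound on $\xi_j$ is H\"older's inequality, and the recursion is the logarithm of $\lambda_{j+1}=\mu_j\lambda_j^k(1+\xi_j)$, divided by $-\delta_{j+1}=-k\delta_j$. The last term of the recursion has modulus at most $C\delta_j^\nu$. These bounds form a geometric series, whose sum is at most $1$ for small $\delta$.

At $\bx_0$ we have $g_1\ge0$ and $g_L\le T$, so summing~\eqref{eq:rec} proves the last claim of (i). On $\cK$ we have $g_1\le2T$. Induction on $j$ with~\eqref{eq:rec} then gives $\lambda_j>0$ and $g_j\le2T+(T+1)+1$. This proves (iii).

Finally, let $|f(\bx)|\ge e^{-\delta}$. We show that $|\lambda_j(\bx)|\ge e^{-T\delta_j}$ by downward induction, the case $j=L$ being clear. If it holds for $j+1$, then~\eqref{eq:lambda} gives $|\lambda_j|^k\ge e^{-T\delta}-C\delta^{1/q}>2^{-k/s}$. Since $\|\bz_j\|_s\le1$, the coordinate $\lambda_j$ has the largest modulus in $\bz_j$, and~\eqref{eq:peak} completes the step. The case $j=1$ is (ii).
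\end{proof}

\begin{lemma}\label{lem:tip}
There is a constant $C_1$ such that, for all $L\ge1$ and $0<\delta\le\Lambda^{-C_1}$,
\[
[\{(f-e^{-\delta})_+:f\in\cN_L\}]\le C\Lambda\delta.
\]
\end{lemma}
\begin{proof}
We may discard those $f$ that stay below $e^{-\delta}$ on the unit ball. For every other $f$, fix a point $\bx_0$ and a network as in Lemma~\ref{lem:chain}. In this proof, a bracket or $\rr$ applied to an expression refers to the class of these expressions as $f$ varies.

\emph{Step 1: moving the inputs into $\cK$.} Choose an odd integer $D$ with $1\le D\delta_1\le3$, and let
\[
u(\bx)=\ip\bw\bx^D=\ip{\bw^{\otimes D}}{\bx^{\otimes D}}.
\]
Since $\|\bw^{\otimes D}\|_q\le1$ and $\|\bx^{\otimes D}\|_p\le1$, inequality~\eqref{eq:type} gives $\rr(u)\le K_p$. Let $\phi$ rise linearly from $0$ to $1$ on $[e^{-2TD\delta_1},e^{-3TD\delta_1/2}]$ and be constant on either side. Let $\bar\phi$ do the same on $[e^{-3TD\delta_1/2},e^{-TD\delta_1}]$. Both are $C$-Lipschitz and independent of $f$. Put
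\[
\chi=\phi(u),\qquad\bar\chi=\bar\phi(u),\qquad\pi(\bx)=\chi(\bx)\bx+(1-\chi(\bx))\bx_0.
\]
As $\cK$ is convex, $\pi$ maps the unit ball into $\cK$. Also $\pi(\bx)=\bx$ whenever $\bar\chi(\bx)\ne0$. By Lemma~\ref{lem:rules} and~\eqref{eq:type}, the quantities $\rr(\chi)$, $\rr(\bar\chi)$ and $\rr_\post(\pi)$ are at most $C$.

From now on $\lambda_j,g_j,\xi_j,\bz_j',\bh_j'$ are evaluated at $\pi(\bx)$, so that Lemma~\ref{lem:chain}(iii) holds at every sample point. Define
\[
X_j=1+[g_j]\quad(j\le L),\qquad Y_j=\delta_j^{-1/p}[\bh_j']_\post\quad(j<L).
\]
These numbers are finite because the classes are bounded.

\emph{Step 2: the first layer.} We have
\[
\frac{1-\lambda_1}{\delta_1}=\phi(u)\frac{1-u^{1/D}}{\delta_1}+(1-\chi)\frac{1-\ip\bw{\bx_0}}{\delta_1}.
\]
The first term is a $C$-Lipschitz function of $u\in[-1,1]$ bounded by $2T$, because $\phi(u)=0$ for $u\le e^{-6T}$ and $D\delta_1\ge1$. The second is $1-\chi$ times a constant in $[0,2T]$. So the left side has $\rr\le C$. It takes values in $[0,2T]$, where the map $y\mapsto-\delta_1^{-1}\log(1-\delta_1y)$ is $2$-Lipschitz, and this map sends it to $g_1$. Hence $X_1\le C$.

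Moreover $\rr_\pre(\bz_1')\le\rr_\post(\pi)\le C$. Apply Lemma~\ref{lem:rules}(e) and Lemma~\ref{lem:layer} with $\rho=C\delta_1^{1/s}\le1$. This gives $[\bh_1']_\post\le C\Lambda\rho^{k-\beta}$. Since $k-\beta=s/p$, we obtain $Y_1\le C\Lambda$.

\emph{Step 3: the later layers.} Lemma~\ref{lem:rules}(b) gives $[\lambda_j^k]\le CX_j$ and $[\lambda_j^{-k}]\le CX_j$. Since $\bz_{j+1}'=\lambda_j^k\bc_j+V_j\bh_j'$, Lemma~\ref{lem:rules}(d) yields
\[
[\bz_{j+1}']_\pre\le C\delta_j^{1/s}X_j+\delta_j^{1/p}Y_j\le C\delta_j^{1/s}(X_j+Y_j).
\]
Lemma~\ref{lem:layer} with $\rho=C\delta_j^{1/s}$ now gives
\begin{equation}\label{eq:Y}
Y_{j+1}\le C\Lambda\delta_j^\nu(X_j+Y_j).
\end{equation}
The function $\ip{\bb_j/\mu_j}{\bh_j'}$ is bounded by $C\delta_j^{1+\nu}$, and its bracket is at most $C\delta_j^{1/q}\delta_j^{1/p}Y_j=C\delta_jY_j$. By Lemma~\ref{lem:rules}(b) and (c),
\[
[\log(1+\xi_j)]\le4[\xi_j]\le C\delta_j(Y_j+\delta_j^\nu X_j).
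\]
We sum~\eqref{eq:rec} over the first $j$ layers. By Lemma~\ref{lem:chain}(i), the terms involving $\mu_1,\dots,\mu_j$ add up to one constant in $[0,T+1]$. Therefore
\begin{equation}\label{eq:X}
X_{j+1}\le C+C\sum_{l\le j}(Y_l+\delta_l^\nu X_l).
\end{equation}
Let $X_*$ be the largest of all the $X_j$ and $Y_j$. Since $\sum_l\delta_l^\nu\le C\delta^\nu$, Step 2 and~\eqref{eq:Y} give $\sum_lY_l\le C\Lambda+C\Lambda\delta^\nu X_*$. With~\eqref{eq:X} this gives $X_*\le C\Lambda+C\Lambda\delta^\nu X_*$. For $C_1$ large we have $C\Lambda\delta^\nu\le\frac12$, and so $X_*\le C\Lambda$.

\emph{Step 4: returning to the original inputs.} Let $f^+=\bar\chi\cdot(e^{-\delta g_L}-e^{-\delta})_+$. The second factor is bounded by $\delta$ and is a $\delta$-Lipschitz function of $g_L\ge0$. Hence $[f^+]\le C\Lambda\delta$. By Lemma~\ref{lem:chain}(ii), $f^+(\bx)$ equals $(f(\bx)-e^{-\delta})_+$ when $\ip\bw\bx>0$, and it is zero otherwise.

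The polynomial $f$ is homogeneous of degree $k^{L-1}$. If this degree is odd, then $f<0$ on $-\cK$, so $(f-e^{-\delta})_+=f^+$. If it is even, then $(f(\bx)-e^{-\delta})_+=f^+(\bx)+f^+(-\bx)$. Our bound holds for every sample, including $-\bx_1,\dots,-\bx_m$, so it applies to both terms.
\end{proof}

Next we replace any number of initial layers by a map of small complexity. The replacement is exact whenever the output of these layers has norm close to one.

\begin{lemma}\label{lem:alt}
There is a number $\delta'\ge(\log m)^{-C}$ such that, for every $L\ge1$, there is a class $\cV_L$ with $[\cV_L]_\post\le C\Lambda^2$ and the following property. For every map $\bh_L$ computed by $L$ normalized layers, some $\tilde\bh_L\in\cV_L$ satisfies, at each $\bx$ in the unit ball,
\[
\tilde\bh_L(\bx)=\bh_L(\bx)\qquad\text{or}\qquad\max\{\|\tilde\bh_L(\bx)\|_p,\|\bh_L(\bx)\|_p\}\le e^{-\delta'}.
\]
\end{lemma}
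\begin{proof}
Let $\delta=\Lambda^{-C_2}$, $\rho=(s\delta^{1/p})^{1/s}$ and $\delta'=\beta^2\delta/4$. Since $1/p<\min\{1,k/s\}$, we can choose the constant $C_2\ge C_1$ so that
\begin{equation}\label{eq:choice}
12\Lambda\rho^\beta\le1,\qquad e^{-\delta}>\max\{2\rho,2^{-1/s}\},\qquad e^{-\delta/2}-(s\delta)^{k/s}\ge1-\delta^{1/p}.
\end{equation}
We use one cutoff for large values and one for small values:
\[
\sigma_t(y)=y^k\min\Big\{1,\frac{(|y|-e^{-t})_+}{e^{-t/2}-e^{-t}}\Big\},\qquad\omega(y)=\operatorname{sgn}(y)\min\{|y|,(2\rho-|y|)_+\}.
\]
The function $\sigma_t$ agrees with $\sigma$ for $|y|\ge e^{-t/2}$ and vanishes exactly for $|y|\le e^{-t}$. The function $\omega$ is $1$-Lipschitz, is the identity on $[-\rho,\rho]$, vanishes outside $[-2\rho,2\rho]$, and satisfies $|\omega(y)|\le\min\{|y|,\rho\}$.

Call a column of a weight matrix \emph{concentrated} if it has an entry of modulus at least $1-\delta^{1/p}$. The rest of such a column has $\ell_s$ norm at most $\rho$. Let $\bz_j$ be the pre-activations of the original network. For $j<L$, obtain $\bv_j$ from $\sigma_\delta(\bz_j)$ by setting to zero each coordinate whose column in $W_{j+1}$ is not concentrated. Let $\bv_L=\sigma_{\beta\delta/2}(\bz_L)$. Define
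\[
\tilde\bh_0=\bx,\qquad\by_j=\sigma(\omega(W_j\tilde\bh_{j-1})),\qquad\tilde\bh_j=\bv_j+\by_j,
\]
and let $\cV_L$ be the class of all the maps $\tilde\bh_L$. Brackets below refer to classes obtained as the network varies.

\emph{Complexity.} For $|y|\le1$ we can write $\sigma_t(y)=\Phi((y-e^{-t})_+)+(-1)^k\Phi((-y-e^{-t})_+)$, where $\Phi(0)=0$ and $\Phi$ is $(C/t)$-Lipschitz on $[0,1-e^{-t}]$. Each coordinate of $\pm\bz_j$ belongs to $\cN_j$. By Lemma~\ref{lem:tip}, the coordinates of $\bv_j$ form a class with bracket at most $C\Lambda$. At each input at most one of them is nonzero, because $e^{-\delta}>2^{-1/s}$. Lemma~\ref{lem:sparse} therefore gives $[\bv_j]_\post\le C\Lambda^2$.

We claim that $\|\by_j\|_p\le\rho^\beta$ everywhere. For $j=1$ this follows from~\eqref{eq:basic}. Let $j\ge2$, and assume the claim for $j-1$. The vector $W_j\bv_{j-1}$ is zero or a concentrated column times a number in $[-1,1]$. Bounding $|\omega|$ by $\rho$ on the large coordinate, and by the modulus of its argument on the others, gives
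\[
\|\omega(W_j\tilde\bh_{j-1})\|_s\le\rho+\rho+\|\by_{j-1}\|_p\le3\rho^\beta.
\]
Hence $\|\by_j\|_p\le(3\rho^\beta)^k\le\rho^\beta$, as claimed. Now Lemma~\ref{lem:layer} gives $[\by_1]_\post\le C\Lambda$ and, for $j\ge2$,
\[
[\by_j]_\post\le3\Lambda\rho^\beta\big(1+2[\tilde\bh_{j-1}]_\post\big)\le\tfrac14+\tfrac12[\bv_{j-1}]_\post+\tfrac12[\by_{j-1}]_\post.
\]
So $[\by_j]_\post\le C\Lambda^2$ uniformly in $j$, and $[\cV_L]_\post\le C\Lambda^2$.

\emph{Accuracy.} Fix $\bx$. If $\bv_L=0$, then $\|\bz_L\|_\infty\le e^{-\beta\delta/2}$, so $\|\bh_L\|_p\le e^{-\delta'}$ by~\eqref{eq:decay}. Also $\|\tilde\bh_L\|_p\le\rho^\beta\le e^{-\delta'}$.

Suppose that $\bv_L\ne0$. Then $\|\bz_L\|_\infty>e^{-\beta\delta/2}$, and~\eqref{eq:decay} gives $\|\bz_j\|_\infty\ge e^{-\delta/2}$ for every $j\le L$. So each $\bz_j$ has one large coordinate. The rest of $\bz_j$ has $\ell_s$ norm at most $(s\delta)^{1/s}\le\rho$, and the rest of $\bh_j$ has $\ell_p$ norm at most $(s\delta)^{k/s}$. For $j<L$, the weight joining the large coordinates of layers $j$ and $j+1$ must then have modulus at least $e^{-\delta/2}-(s\delta)^{k/s}$. By~\eqref{eq:choice}, its column is concentrated.

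Thus, for $j<L$, the vector $\bv_j$ is exactly the large coordinate of $\bh_j$. For $j\le L$, the map $\omega$ removes the large coordinate of $\bz_j$ and keeps the others. By induction $\tilde\bh_j=\bh_j$ for $j<L$, and $\tilde\bh_L$ is $\bh_L$ with its large coordinate multiplied by a number in $[0,1]$. That number is $1$ unless $\|\bz_L\|_\infty<e^{-\beta\delta/4}$. In the latter case $\|\tilde\bh_L\|_p\le\|\bh_L\|_p\le e^{-\delta'}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $1<p<\infty$ and $p\le s<kp$. There is a constant $C=C(k,p,s)$ such that, for every depth $d$, every input dimension and every sample of size $m\ge16$,
\[
\Rad(\cH_d)\le P\,m^{-\alpha}\,(\log m)^{C\min\{d,\ \log\log m\}},\qquad\alpha=\frac{\min\{1,k-s/p\}}{\max\{2,q\}}.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:dep} gives the bound with exponent $Cd$. Let $r=\lceil\log_k(\log(m)/\delta')\rceil$, so that $r\le C\log\log m$. It remains to treat $d>r+1$. Put $L=d-1-r$, and write $f\in\cN_d$ as $f'\circ\bh_L$ with $f'\in\cN_{r+1}$. Since $|f'(\bh)|\le\|\bh\|_p^{k^r}$, Lemma~\ref{lem:alt} gives
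\[
|f'\circ\bh_L-f'\circ\tilde\bh_L|\le2e^{-\delta'k^r}\le2/m.
\]
The maps $\tilde\bh_L$ take values in the unit ball, so Theorem~\ref{thm:dep} applies to them:
\[
\Rad(\cN_d)\le\frac2m+2(2\Lambda)^r(1+C\Lambda^2)\,m^{-\alpha}\le m^{-\alpha}(\log m)^{C\log\log m}.\qedhere
\]
\end{proof}

\begin{remark}
The last factor is $m^{o(1)}$. By contraction, $(P/(\gamma\epsilon))^{1/\alpha+o(1)}$ samples make the Rademacher complexity of a $\frac1\gamma$-Lipschitz loss class at most $\epsilon$. The $o(1)$ term does not depend on the size of the network.
\end{remark}

\subsection{Depth-Independent Bounds without Logarithmic Factors}
For a matrix $W$ with rows $\bw_a$, let $U_W$ be the matrix with rows $\bw_a^{\otimes k}$. Then $\sigma(W\bx)=U_W\bx^{\otimes k}$. The following lemma is the lifting argument of~\cite{vss}, written for general $p$.

\begin{lemma}\label{lem:lift}
Let $U_1,\dots,U_{d-1}$ be real or complex matrices with $\|U_j\|_{p\to p}\le1$, and let $\bh_0=\bx$ and $\bh_j=U_j\bh_{j-1}^{\otimes k}$. Then, for every choice of signs,
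\[
\Big\|\sum_i\eps_i\bh_{d-1}(\bx_i)\Big\|_p\le\Big\|\sum_i\eps_i\bx_i^{\otimes k^{d-1}}\Big\|_p.
\]
\end{lemma}
\begin{proof}
A Kronecker product of $\ell_p$ contractions is an $\ell_p$ contraction, as one sees by applying one factor at a time. If $\bh_{j-1}=A\bx^{\otimes k^{j-1}}$ for a contraction $A$, then $\bh_j=U_jA^{\otimes k}\bx^{\otimes k^j}$. The claim follows by induction.
\end{proof}

\begin{corollary}\label{cor:pz}
If $s=p$, then $\Rad(\cH_d)\le K_pPm^{-1/\kappa}$. In particular, any class $\cH$ satisfying~\eqref{eq:pzclass} obeys
\[
\Rad(\ell\circ\cH)\le\frac{K_p}{2^{(k-1)(d-1)}}\cdot\frac{B\prod_jM(j)}{\gamma\,m^{1/\kappa}}.
\]
\end{corollary}
\begin{proof}
The rows of $U_W$ are among the rows of $W^{\otimes k}$, so $\|U_W\|_{p\to p}\le\|W\|_{p\to p}^k$. Lemma~\ref{lem:lift} and~\eqref{eq:type} give the first claim. For the second, let $P_1=BM(1)$ and $P_j=M(j)P_{j-1}^k$, so that $P=P_d$. Under~\eqref{eq:pzclass}, induction gives $P_j\le\frac12$, and hence $P_j\le2^{1-k}M(j)P_{j-1}$. Now use~\eqref{eq:norms} and contraction.
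\end{proof}

For $p\ge2$ this removes $\sqrt d$ from~\eqref{eq:pz}, with no assumption involving $\Gamma$. When $s>p$, the matrix $U_W$ need not be a contraction. In the Euclidean case we can embed it in an analytic family that consists of contractions on one side of a strip.

\begin{lemma}\label{lem:family}
Let $\|W\|_{2\to s}\le1$. If $s=k$, then $\|U_W\|_{2\to2}\le1$. If $k<s<2k$ and $\theta=s/k-1$, there is an entire matrix function $U(\zeta)$, bounded on $0\le\operatorname{Re}\zeta\le1$, such that $U(\theta)=U_W$ and
\begin{align*}
\|U(\zeta)\|_{2\to2}&\le1&&\text{if }\operatorname{Re}\zeta=0,\\
\|U(\zeta)\bx^{\otimes k}\|_2&\le\|\bx\|_2^k\quad\text{for all complex }\bx&&\text{if }\operatorname{Re}\zeta=1.
\end{align*}
\end{lemma}
\begin{proof}
Let $G=U_WU_W^\top$. This matrix is positive semidefinite, with entries $\ip{\bw_a}{\bw_b}^k$. Its $b$-th column is $\sigma(W\bw_b)$, which has $\ell_{s/k}$ norm at most $1$. Put $\Delta=1-k/s$. Then $G$ is a contraction from $\ell_1$ to $\ell_{1/(1-\Delta)}$ and, by symmetry, from $\ell_{1/\Delta}$ to $\ell_\infty$. The Riesz--Thorin theorem~\cite{bl} shows that, over the complex numbers,
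\begin{equation}\label{eq:RT}
\|G\|_{1/t\,\to\,1/(t-\Delta)}\le1\qquad(\Delta\le t\le1).
\end{equation}
If $s=k$, the case $t=\frac12$ is the first claim.

Let $k<s<2k$, so that $0<\Delta<\frac12$. All complex powers of $G$ are taken to be zero on its kernel. Purely imaginary powers are then contractions on $\ell_2$. Let $n_0=\lfloor1/\Delta\rfloor$. Applying~\eqref{eq:RT} $n_0$ times shows that $G^{n_0}$ is a contraction from $\ell_{2/(1+n_0\Delta)}$ to its dual. Since $\|G^{n_0/2}\bv\|_2^2=\bv^*G^{n_0}\bv$, the inequality
\[
\|G^{n/2+\mathrm iy}\bv\|_2\le\|\bv\|_{2/(1+n\Delta)}\qquad(y\in\R)
\]
holds for $n=n_0$. It also holds for $n=0$. Stein's interpolation theorem~\cite{stein}, the extension of Riesz--Thorin to bounded analytic families of operators, gives it for all real $n\in[0,n_0]$. We take $n=1/\Delta-2=(1-\theta)/\theta$, for which $2/(1+n\Delta)=s/k$.

For complex $\bx=\bx'+\mathrm i\bx''$, the triangle inequality in $\ell_{s/2}$ gives $\|W\bx\|_s^2\le\|W\bx'\|_s^2+\|W\bx''\|_s^2\le\|\bx\|_2^2$. Hence
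\begin{equation}\label{eq:right}
\|G^{n/2+\mathrm iy}U_W\bx^{\otimes k}\|_2\le\|\sigma(W\bx)\|_{s/k}\le\|\bx\|_2^k.
\end{equation}
Define $U(\zeta)=G^{(\zeta-\theta)/(2\theta)}U_W$. Since $G$ and $U_W$ have the same range, $U(\theta)=U_W$. On $\operatorname{Re}\zeta=0$, the product $U(\zeta)U(\zeta)^*$ is the orthogonal projection onto that range. On $\operatorname{Re}\zeta=1$, the claim is~\eqref{eq:right}.
\end{proof}

\begin{theorem}\label{thm:euclid}
Let $p=2$ and $2\le s\le2k$. For all $d\ge1$ and $m\ge1$,
\[
\Rad(\cH_d)\le P\,m^{-\min\{1/2,\ 1-s/(2k)\}}.
\]
\end{theorem}
\begin{proof}
The case $s=2k$ is trivial. The case $s\le k$ reduces to $s=k$, where it follows from Lemmas~\ref{lem:lift} and~\ref{lem:family} and from~\eqref{eq:type}.

Let $k<s<2k$ and $f\in\cN_d$. Take the families $U_j(\zeta)$ of Lemma~\ref{lem:family} for the hidden layers, and set $\bh_0^\zeta=\bx$ and $\bh_j^\zeta=U_j(\zeta)(\bh_{j-1}^\zeta)^{\otimes k}$. For fixed signs, the function
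\[
F(\zeta)=\sum_i\eps_iW_d\bh_{d-1}^\zeta(\bx_i)
\]
is entire and bounded on the strip, and $F(\theta)=\sum_i\eps_if(\bx_i)$. On $\operatorname{Re}\zeta=1$ every layer preserves the unit ball, so $|F|\le m$. On $\operatorname{Re}\zeta=0$, Lemma~\ref{lem:lift} gives $|F|\le Z:=\|\sum_i\eps_i\bx_i^{\otimes k^{d-1}}\|_2$. By the three lines theorem, $|F(\theta)|\le Z^{1-\theta}m^\theta$. This bound does not involve $f$, and $\E Z\le\sqrt m$. Jensen's inequality gives $\Rad(\cN_d)\le m^{-(1-\theta)/2}=m^{s/(2k)-1}$.
\end{proof}

\begin{remark}
Thus Theorem~\ref{thm:vss} remains true, with the same constant, when the spectral norm is replaced by $\|\cdot\|_{2\to k}$. For $k=2$ the exponent in Theorem~\ref{thm:euclid} equals $\alpha$ for every $s\in[2,4]$. For $k\ge3$ and $k<s<2k$, Theorem~\ref{thm:main} has the better exponent.
\end{remark}

\subsection{Lower Bounds}
As in the ReLU lower bound of~\cite{vss}, we use random weights that have mean zero before the activation and positive mean after it.

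\begin{theorem}\label{thm:lower}
Let $p\le s\le kp$, and suppose that $s\ge2$ or $s\le(k-1)p$. For all $d\ge2$ and $m\ge1$, there are $m$ inputs that are $(c_dPm^{-\alpha})$-shattered by $\cH_d$, where $c_d>0$ depends only on $k,p,s,d$. On these inputs
\[
\Rad(\cH_d)\ge c_dP\,m^{-\alpha}.
\]
If $p\le2$, then $c_d$ can be chosen independent of $d$.
\end{theorem}
\begin{proof}
Let $r=\min\{p,2\}$, whose conjugate exponent is $\kappa$. We first choose unit vectors $\bx_1,\dots,\bx_m$ in $\ell_p$ and a matrix $Q$ with $\|Q\|_{p\to r}\le1$ and $Q\bx_i=\be_i\in\R^m$. If $p\le2$, take $\bx_i=\be_i$ and let $Q$ be the identity. If $p>2$, index the coordinates by $\omega\in\{\pm1\}^m$, and put
\[
(\bx_i)_\omega=2^{-m/p}\omega_i,\qquad(Q\bx)_i=2^{-m/q}\sum_\omega\omega_ix_\omega.
\]
The bound on $Q$ follows from Bessel's inequality and from $\|\cdot\|_{L_2}\le\|\cdot\|_{L_p}$ for the uniform measure.

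For each $I\subset[m]$ we construct a normalized network $f_I$ of depth one or two such that
\begin{equation}\label{eq:gap}
f_I(\bx_i)\ge cm^{-\alpha}\quad(i\in I),\qquad f_I(\bx_i)=0\quad(i\notin I).
\end{equation}
If $s\le(k-1)p$, then $\alpha=1/\kappa$, and $f_I(\bx)=m^{-1/\kappa}\sum_{i\in I}(Q\bx)_i$ works.

Otherwise $s\ge2$ and $\alpha=\beta/\kappa$. Let $N=\lceil C_3m^{s/\kappa}\rceil$ for a large constant $C_3$. Let $S$ be an $N\times m$ matrix of independent entries, equal to $2$ with probability $\frac13$ and to $-1$ otherwise. The entries are bounded and centered. By symmetrization and comparison with Gaussians, $\E\|S\|_{r\to s}\le C\,\E\|G\|_{r\to s}$ for a standard Gaussian matrix $G$. For $r\le2\le s$, Chevet's inequality~\cite[Theorem 3.20]{lt} states that $\E\|G\|_{r\to s}\le\E\|\mathbf g\|_s+\E\|\mathbf g'\|_\kappa$, with standard Gaussian vectors $\mathbf g\in\R^N$ and $\mathbf g'\in\R^m$. Hence
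\[
\E\|S\|_{r\to s}\le C(N^{1/s}+m^{1/\kappa})\le CN^{1/s}.
\]
On the other hand, $\E S_{ai}^k=(2^k+2(-1)^k)/3\ge2$. By Hoeffding's inequality, the probability that $\sum_aS_{ai}^k<N$ for some $i$ is at most $me^{-cN}$, which is below $\frac12$ when $C_3$ is large. So we can fix $S$ with $\|S\|_{r\to s}\le CN^{1/s}$ and $\sum_aS_{ai}^k\ge N$ for all $i$. Let $\Pi_I$ be the projection onto the coordinates in $I$, and take
\[
W_1=\frac{S\,\Pi_IQ}{\|S\|_{r\to s}},\qquad W_2=N^{-1/q}(1,\dots,1).
\]
This network vanishes at $\bx_i$ for $i\notin I$. For $i\in I$ its value is at least $cN^{1/p-k/s}=cN^{-\beta/s}\ge cm^{-\alpha}$. This proves~\eqref{eq:gap}.

It remains to reach depth $d$. If $p\le2$, prepend identity layers. They are normalized because $s\ge p$, and they fix each $\be_i$. If $p>2$, use the inputs $\frac12(\bx_i,1)$. Replace the output row $\bu$ by $\frac12(\bu,1)$, and the hidden matrix $W_1$, if there is one, by $\operatorname{diag}(W_1,1)$. The network is still normalized, and its values are $c'(1+f_I(\bx_i))$ with $c'\in\{\frac14,2^{-k-1}\}$. Append layers of width one and weight one. They raise the output to an integer power depending only on $k$ and $d$, so the gap in~\eqref{eq:gap} shrinks by a factor depending only on $k$ and $d$. A threshold in the middle of the gap gives the shattering.
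\end{proof}

\begin{corollary}\label{cor:final}
Let $1<p\le s<\infty$. Let $R(m,d)$ be the supremum of $\Rad(\cH_d)/P$ over all input dimensions and all samples of size $m$.
\begin{enumerate}
\item[(i)] $\sup_dR(m,d)\to0$ as $m\to\infty$ if and only if $s<kp$. If $s\ge kp$, then $R(m,2)\ge c$ for all $m$.
\item[(ii)] If $s<kp$, and $s\ge2$ or $s\le(k-1)p$, then $\sup_dR(m,d)=m^{-\alpha+o(1)}$. The same holds for $R(m,d)$ at each fixed $d\ge2$.
\item[(iii)] If $p=k=2$ and $2\le s\le4$, then $c\,m^{s/4-1}\le R(m,d)\le m^{s/4-1}$ for all $m\ge1$ and $d\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main}, \ref{thm:euclid} and~\ref{thm:lower}. For (i), note that $\alpha=0$ at $s=kp>2$, and that the class grows with $s$.
\end{proof}

\section{Conclusion and Future Work}
We have shown that $\ell_p\to\ell_s$ constraints give PNNs a size-independent sample complexity exactly when $s<kp$, and that the exponent of linear prediction persists up to $s=(k-1)p$. Two questions remain. We do not know whether the factor $(\log m)^{C\log\log m}$ in Theorem~\ref{thm:main} can always be replaced by a constant, as it can for $s=p$, for $p=2$ with $s\le k$, and for $p=k=2$. We also have no matching lower bound when $k=2$ and $p<s<2$.

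\section{Supplement}
The endpoints $p=1$ and $p=\infty$ were excluded because they admit no decaying bound that is independent of the input dimension. For $p=1$, take $\bx_i=\be_i$, identity hidden layers, and the output row $(\eps_1,\dots,\eps_m)$. This gives $\Rad(\cN_d)\ge1$. For $p=s=\infty$, index the input coordinates by subsets $I\subset[m]$, and let $(\bx_i)_I$ be $1$ if $i\in I$ and $0$ otherwise. A network of width one that reads coordinate $I$ computes the indicator of $I$ on the sample, so $\Rad(\cN_d)\ge\frac12$.

\end{document}
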